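# Depth of the barycenter of a Tukey trimmed region for log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tukey $\kappa$-region consists of the points of depth at least $\kappa$. Its barycenter is used in the search for the Tukey median, in the hope that it is much deeper than $\kappa$. We show that, for every log-concave distribution on $\mathbb R^p$, $p\ge2$, the barycenter has depth at least $c\exp(-C\log^2(1/\kappa)/p)$, with absolute constants $c,C>0$. Together with the trivial bound $\kappa$, this is optimal up to the constants. In particular, a dimension-free guarantee exists precisely when $\log(1/\kappa)=O(\sqrt p)$. With high probability the bound also holds for log-concave samples of size $n$ at all levels $\kappa\ge Cp\log(n)/n$, while for arbitrary data the barycenter may gain nothing. The proof shows further that, for $1\ll\log(1/\kappa)\ll p$, a Tukey region of a log-concave distribution has asymptotically the same volume radius as that of the normal distribution with the same covariance.

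## 1 Introduction

The depth that Tukey (1975) assigns to a point $x\in\mathbb R^p$ with respect to a distribution $P$ is
$$d(x)=\inf_{u\neq0}P\{y:u^\top y\ge u^\top x\}.$$
Its upper level sets $\mathcal D(\kappa)=\{x:d(x)\ge\kappa\}$, $\kappa>0$, are the *Tukey regions*. They are compact, convex and affine equivariant. We write $b(\kappa)$ for the barycenter of a nonempty region, taken in its affine hull. At the maximum level, $b(\kappa)$ is the *Tukey median*. If $P$ is uniform on a convex body, the regions are its convex floating bodies (Nagy, Schütt and Werner, 2019).

Liu, Mosler and Mozharovskyi (2019), hereafter LMM, compute Tukey regions of data in dimension $p>2$; see also Fojtík et al. (2022). LMM find the median by bisection on $\kappa$, with one addition: whenever a region is nonempty, they raise the lower bound from $\kappa$ to $d(b(\kappa))$. They support this step by timings. It suggests a question that does not seem to have been studied: *how deep is the barycenter of a Tukey region?*

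For arbitrary data the trivial bound $d(b(\kappa))\ge\kappa$ cannot be improved (Proposition 10). We answer the question for log-concave distributions. These include the normal, uniform, skewed normal and exponential models simulated by LMM. Throughout, put
$$q=\log(1/\kappa).$$

Our main result (Proposition 8) is that every log-concave distribution satisfies
$$d(b(\kappa))\ge c\,\exp(-Cq^2/p).\tag{1}$$
For independent exponential variables, on the other hand, $d(b(\kappa))\le C\exp(-c\min\{q,q^2/p\})$ for all $q\ge2$. For $q\le cp$ the same happens with a uniform distribution on a convex body (Proposition 9). Thus a single barycenter step leads from depth $e^{-\sqrt p}$ to constant depth, and the order $\sqrt p$ cannot be increased.

The classical result of this type is due to Grünbaum (1960): the mean of a log-concave distribution has depth at least $1/e$. For a convex body this describes the limit of $b(\kappa)$ as $\kappa\to0$. By Proposition 9 it does not extend to all floating bodies, whose barycenters can have depth exponentially small in $p$.

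Earlier work in high dimension describes the regions up to dilation by a constant. Paouris and Werner (2012) compare floating bodies of symmetric bodies with $L_q$-centroid bodies. In isotropic position the latter have volume radius of order $\sqrt q$. The upper bound is due to Paouris (2006). The lower bound is due to Klartag and Milman (2012) for $q\le\sqrt p$, and follows for $q\le p$ from the solution of the slicing problem (Klartag and Lehec, 2025a). Such estimates determine $q$ from the volume only up to a constant factor, which is too coarse for (1). Our second result (Proposition 7) is that, for $C\le q\le cp$, the volume radius equals its Gaussian value up to a factor $1+O(1/q+q/p)$.

Section 2 proves a lower bound for Laplace integrals. Section 3 applies it to a Tukey region and to its polar body. Section 4 contains (1) and the examples attaining it. Section 5 treats data and the median search, and Section 6 concludes.

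We fix some notation and quote four known facts. Always $p\ge2$, and a log-concave distribution is assumed to have a density. It is *isotropic* if it has mean $0$ and covariance $I$. The letters $c,C$ denote positive absolute constants that may change from line to line. Further, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the Frobenius norm, and $\phi^*$ the Legendre transform of $\phi$.

**(F1)** The mean of a log-concave distribution has depth at least $1/e$. An isotropic log-concave density is at most $1$ in dimension one, and at least $c$ on the disc of radius $1/9$ about $0$ in dimension two (Lovász and Vempala, 2007, Section 5).

**(F2)** If a convex body lies in $\{x_1\ge0\}$ and contains a point with $x_1=h$, its barycenter satisfies $x_1\ge h/(p+1)$. This is the classical Minkowski–Radon inequality.

**(F3)** Let $\phi:\mathbb R^p\to(-\infty,\infty]$ be convex, $\lambda>0$ and $0<\int e^{-\lambda\phi}<\infty$. If $b$ is the mean of the density proportional to $e^{-\lambda\phi}$, then
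$$\int e^{-\lambda\phi(x)}dx\int e^{-\lambda(\phi^*(\xi)-b^\top\xi)}d\xi\le(2\pi/\lambda)^p.$$
This is the functional Santaló inequality (Artstein-Avidan, Klartag and Milman, 2004).

**(F4)** If $X$ is isotropic and log-concave and $A$ is symmetric, then $\operatorname{Var}(X^\top AX)\le8\|A\|^2$ (Letwin, 2026). The case $A=I$ is the thin-shell theorem of Klartag and Lehec (2025b), with the constant of Chen and Klartag (2026). Since (F4) is recent, its proof is recalled in the Appendix.

## 2 A bound on Laplace integrals

By affine equivariance we may take $P$ to be isotropic, and we do so in Propositions 1 to 6. Let $\Lambda(\xi)=\log\int e^{\xi^\top y}dP(y)$. Its domain is open, since integrable log-concave functions decay exponentially.

The tilted distribution $dP_\xi=e^{\xi^\top y-\Lambda(\xi)}dP$ is log-concave, with mean $\nabla\Lambda(\xi)$ and covariance $\Sigma_\xi=\nabla^2\Lambda(\xi)$. As in any regular exponential family, $\nabla\Lambda$ is a diffeomorphism onto the interior $S$ of the support of $P$. Its inverse is $x\mapsto\xi_x=\nabla\Lambda^*(x)$. Moreover $\nabla^2\Lambda^*(x)=\Sigma_{\xi_x}^{-1}$, $\Lambda^*\ge\Lambda^*(0)=0$, and $\Lambda^*=\infty$ outside $S$.

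Consider a smooth function $\phi$ with positive definite Hessian on an open convex set $\Omega\subset\mathbb R^k$. We call it *$M$-bounded* if at each point, in linear coordinates in which the Hessian at that point is $I$,
$$\Big|\sum\phi_{ijl}v_iA_{jl}\Big|\le M|v|\,\|A\|,\qquad\Big|\sum\phi_{ijlm}A_{ij}B_{lm}\Big|\le M^2\|A\|\,\|B\|\tag{2}$$
for all vectors $v$ and symmetric matrices $A,B$. We abbreviate the two sums by $\nabla^3\phi(v,A)$ and $\nabla^4\phi(A,B)$. The first condition is the strong self-concordance of Laddha, Lee and Vempala (2020).

We call $\phi$ *regular* if it is $6$-bounded and tends to $\infty$ at each boundary point of $\Omega$. Regularity is preserved by adding an affine function and by restricting to an affine subspace. By Theorem 2.1.1 of Nesterov and Nemirovskii (1994), a regular function satisfies, with $\rho=1/12$,
$$v^\top\nabla^2\phi(z)v\le\rho^2\ \Longrightarrow\ z+v\in\Omega\ \text{ and }\ \tfrac12\nabla^2\phi(z)\preceq\nabla^2\phi(z+v)\preceq2\nabla^2\phi(z).\tag{3}$$

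The idea of applying a thin-shell bound to all the tilts $P_\xi$, used in the next proof, is due to Eldan and Klartag (2011).

**Proposition 1.** *If $\phi$ is $M$-bounded, then $\phi^*$ satisfies (2) with $2M$ at every point of $\nabla\phi(\Omega)$. The functions $\Lambda$ and $\Lambda^*$ are regular.*

**Proof:** Differentiate the identity $\nabla^2\phi^*=(\nabla^2\phi\circ\nabla\phi^*)^{-1}$ at a point where the Hessians are $I$. This gives $\nabla^3\phi^*=-\nabla^3\phi$ and, with the matrices $T_i=(\phi_{ijl})_{j,l}$,
$$\nabla^4\phi^*(A,B)=-\nabla^4\phi(A,B)+\sum_i\operatorname{tr}(T_iA)\operatorname{tr}(T_iB)+2\sum_i\operatorname{tr}(AT_iBT_i).$$
By (2) and the symmetry of third derivatives,
$$\sum_i\big(\operatorname{tr}T_iA\big)^2\le M^2\|A\|^2,\qquad\sum_i\|AT_i\|^2=\sum_j\Big\|\sum_lA_{jl}T_l\Big\|^2\le M^2\|A\|^2.$$
The Cauchy–Schwarz inequality yields $|\nabla^4\phi^*(A,B)|\le4M^2\|A\|\|B\|$.

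The derivatives of $\Lambda$ at $\xi$ are the cumulants of $P_\xi$. If $Z$ is the isotropic version of $P_\xi$, the two sums in (2) are
$$\operatorname{Cov}(v^\top Z,Z^\top AZ)\quad\text{and}\quad\operatorname{Cov}(Z^\top AZ,Z^\top BZ)-2\operatorname{tr}(AB).$$
By (F4), the first is at most $\sqrt8|v|\|A\|$ in absolute value, and the second is a symmetric bilinear form with eigenvalues in $[-2,6]$. So $\Lambda$ is $3$-bounded and $\Lambda^*$ is $6$-bounded. Both are lower semicontinuous with open domain, hence tend to $\infty$ at its boundary. $\Box$

Our key tool says that the Laplace approximation, formed at *any* point, is nearly a lower bound for the integral. The parameter $\lambda$ need not grow with the dimension.

**Proposition 2.** *There are absolute constants $\lambda_0\ge36$ and $C_0$ such that, for every regular $\phi$ on $\Omega\subset\mathbb R^k$, every $z\in\Omega$ and every $\lambda\ge\lambda_0$,*
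$$\int_\Omega e^{-\lambda\phi}\ \ge\ \gamma^k\,\frac{e^{-\lambda\phi(z)}}{\sqrt{\det\nabla^2\phi(z)}},\qquad\text{where }\gamma=\sqrt{2\pi/\lambda}\;e^{-C_0/\lambda}.$$

**Proof:** We use induction on $k$, the case $k=0$ being trivial. Integrating out one coordinate at a time is a familiar device in likelihood asymptotics. Here the coordinate is chosen at random, which keeps the loss per step independent of $k$. The constants $C$ below do not depend on $C_0$.

*Step 1: Normalization.* We may assume $z=0$, $\phi(0)=0$ and $\nabla^2\phi(0)=I$. Write $\phi(\xi)=\phi_0(\xi)-w^\top\xi/\lambda$ with $\nabla\phi_0(0)=0$, and put $\psi=\phi_0^*$.

Let $r\le\rho/4$ be an absolute constant, to be fixed in Step 3. For $|x|\le r$, (3) shows that $\phi_0(\xi)-x^\top\xi$ has its minimum inside the ball of radius $\rho$. Thus $\frac12I\preceq\nabla^2\psi(x)\preceq2I$. By Proposition 1, in our fixed coordinates,
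$$|\nabla^3\psi(v,A)|\le C|v|\|A\|,\qquad|\nabla^4\psi(A,B)|\le C\|A\|\|B\|\qquad\text{on }\{|x|\le r\}.\tag{4}$$
Define $G=\log\det\nabla^2\psi$ and $h=w^\top\nabla\psi$. Both vanish at $0$.

*Step 2: Slicing.* Fix a unit vector $\theta$ and let $f(s)=\psi(s\theta)$, $|s|\le r$. The point $\nabla\psi(s\theta)$ lies on the hyperplane $\{\theta^\top\xi=f'(s)\}$. At this point $\phi_0$ equals $sf'(s)-f(s)$, and the Hessian of $\phi$ restricted to the hyperplane has determinant
$$\det\nabla^2\phi\cdot\theta^\top(\nabla^2\phi)^{-1}\theta=e^{-G(s\theta)}f''(s).$$
Apply the induction hypothesis on each such hyperplane at this point, and integrate with respect to $df'(s)=f''(s)\,ds$. We obtain
$$\int e^{-\lambda\phi}\ge\gamma^{k-1}\int_{-r}^re^{-\lambda s^2/2}\,e^{Y+h(s\theta)}\,ds,$$
where
$$Y=-\lambda\big(sf'(s)-f(s)-\tfrac12s^2\big)+\tfrac12\log f''(s)+\tfrac12G(s\theta).$$

Now let $\theta$ be uniform on the sphere, and let $s$ be independent of it, with density proportional to $e^{-\lambda s^2/2}$ on $[-r,r]$. For $\lambda_0$ large, the normalizing constant is at least $\sqrt{2\pi/\lambda}\,e^{-1/\lambda}$. Also $E|s|\ge c\lambda^{-1/2}$ and $E|s|^j\le C\lambda^{-j/2}$ for $j\le4$. It remains to prove
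$$Ee^{Y+h(s\theta)}\ge e^{-C/\lambda}.\tag{5}$$

*Step 3: Averaging over directions.* A subscript $o$ denotes the odd part of a function under $s\mapsto-s$. For a smooth $u$ with $u(0)=0$,
$$|E_\theta u(s\theta)|\le\frac{s^2}{2k}\sup|\Delta u|,\qquad E_\theta|u_o(s\theta)|\le|s|\sqrt{2/k}\,\sup|\nabla u|,\tag{6}$$
with suprema over the ball of radius $|s|$. The first inequality follows from the mean value inequality for subharmonic functions. The second is the Poincaré inequality on the sphere if $k\ge2$, and is obvious if $k=1$.

By (4), $f'''$ and $f''''$ are bounded. So the first two terms of $Y$ add up to
$$f'''(0)\big(\tfrac12s-\tfrac13\lambda s^3\big)+O(s^2+\lambda s^4).$$
For the third term put $Q=(\nabla^2\psi)^{-1}$. Then
$$v^\top\nabla G=\nabla^3\psi(v,Q),\qquad\Delta G=\nabla^4\psi(I,Q)-\sum_i\operatorname{tr}\big((Q\,\partial_i\nabla^2\psi)^2\big).$$
Since $\|Q\|\le2\sqrt k$, $Q\preceq2I$ and $\|\partial_i\nabla^2\psi\|\le C$, we get $|\nabla G|\le C\sqrt k$ and $|\Delta G|\le Ck$. With (6) this gives
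$$|EY|\le C/\lambda,\qquad E|Y_o|\le C/\sqrt\lambda.\tag{7}$$

Next, $|\Delta h|=|\nabla^3\psi(w,I)|\le C|w|\sqrt k$, so $|E_\theta h|\le Cs^2|w|/\sqrt k$. The gradient of $h(x)-w^\top x$ has norm at most $C|x||w|$. As $E_\theta|w^\top\theta|\ge|w|\sqrt{2/(\pi k)}$, (6) yields
$$E_\theta|h_o|\ge\big(\sqrt{2/\pi}-Cr\big)\frac{|s||w|}{\sqrt k}\ge\frac{|s||w|}{2\sqrt k},$$
once $r$ is fixed small enough. Consequently, for an absolute constant $C_1$,
$$|Eh|\le t\,E|h_o|\qquad\text{with }t=C_1/\sqrt\lambda.\tag{8}$$
We take $\lambda_0>C_1^2$, so that $t<1$.

*Step 4: Symmetrization.* Jensen's inequality with the weights $(1\pm t)/2$ gives $\log\cosh u\ge t|u|-t^2$. By the symmetry of $s$ and Jensen's inequality again,
$$\log Ee^{Y+h}\ge E(Y+h)+E\log\cosh(Y_o+h_o)\ge EY+Eh+tE|h_o|-tE|Y_o|-t^2.$$
By (7) and (8) this is at least $-C/\lambda$, which is (5). $\Box$

**Proposition 3.** *Let $\lambda\ge\lambda_0$.*

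*(a) For every $x\in S$, $\ \frac12\log\det\Sigma_{\xi_x}\le\lambda\Lambda^*(x)+2C_0p/\lambda$.*

*(b) Let $\phi$ be regular on $\Omega\subset\mathbb R^p$ with $\int e^{-\lambda\phi}<\infty$, and put $N^2=\nabla\phi^\top(\nabla^2\phi)^{-1}\nabla\phi$. Under the density proportional to $e^{-\lambda\phi}$, $\ EN^2\le3p/\lambda$.*

**Proof:** (a) Use (F3) with $\phi=\Lambda^*$. Bound the first integral from below by Proposition 2 at the point $x$, and the second by Proposition 2 at $\xi=0$.

(b) By (2), the field $V=(\nabla^2\phi)^{-1}\nabla\phi$ satisfies
$$\operatorname{div}V=p-\nabla^3\phi\big(V,(\nabla^2\phi)^{-1}\big)\le p+6\sqrt p\,N\le\tfrac32p+\tfrac12\lambda N^2.$$
The set $\Omega_\varepsilon=\{e^{-\lambda\phi}>\varepsilon\}$ is relatively compact in $\Omega$. Integration by parts gives
$$\lambda\int_{\Omega_\varepsilon}N^2e^{-\lambda\phi}=\int(e^{-\lambda\phi}-\varepsilon)_+\operatorname{div}V\le\int_{\Omega_\varepsilon}\big(\tfrac32p+\tfrac12\lambda N^2\big)e^{-\lambda\phi}.$$
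Rearrange and let $\varepsilon\to0$. $\Box$

## 3 The volume of a Tukey region

We first express the depth through $\Lambda^*$. Put $\sigma(\xi)=(\xi^\top\Sigma_\xi\xi)^{1/2}$ and $\sigma_x=\sigma(\xi_x)$. The following estimate is of the type of Bahadur and Ranga Rao (1960), and we claim no novelty for it. For related comparisons see Brazitikos, Giannopoulos and Pafis (2024) and Pafis (2026).

**Proposition 4.** *For all $x\in\mathbb R^p$ and all $\xi$ in the domain of $\Lambda$,*
$$d(x)\le\frac{e^{\Lambda(\xi)-\xi^\top x}}{\max\{1,\sigma(\xi)\}}.\tag{9}$$
*For $x\in S$,*
$$\big|-\log d(x)-\Lambda^*(x)-\log(1+\sigma_x)\big|\le C,\qquad\sigma_x\le C(1+\Lambda^*(x)).\tag{10}$$

**Proof:** Let $W=\xi^\top(X-x)$. A halfspace $\mathcal H$ has probability
$$P(\mathcal H)=e^{\Lambda(\xi)-\xi^\top x}\,E_\xi\big[e^{-W}\mathbf 1\{X\in\mathcal H\}\big].$$
For $\xi\ne0$ take $\mathcal H=\{W\ge0\}$. Under $P_\xi$ the density of $W$ is at most $1/\sigma(\xi)$ by (F1), which gives (9). For $\xi=0$, (9) is trivial.

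Now let $\xi=\xi_x$, and let $\mathcal H$ be any halfspace with $x$ on its boundary. Under $P_\xi$ there is an isotropic log-concave $Z\in\mathbb R^2$ with $W=\sigma_xZ_1$ and $\{X\in\mathcal H\}=\{u^\top Z\ge0\}$ for some $u\ne0$. The symmetric set $\{|z|\le1/9,\ \sigma_x|z_1|\le1\}$ has area at least $c/(1+\sigma_x)$, and half of it lies in $\{u^\top z\ge0\}$. By (F1) the expectation above is at least $c/(1+\sigma_x)$. With (9) this proves the first part of (10).

Finally, $f(t)=\Lambda((1-t)\xi)-\Lambda(\xi)+t\xi^\top x$ is convex, with $f(0)=f'(0)=0$ and $f(1)=\Lambda^*(x)$. If $\sigma_x\ge\rho$, then by (3) $f''\ge\sigma_x^2/2$ up to $t_0=\rho/\sigma_x$. Hence $f(1)\ge f(t_0)/t_0\ge\rho\sigma_x/4$. $\Box$

The depth is an infimum of log-concave functions, so it is log-concave. By the Brunn–Minkowski inequality, $R(t)=\operatorname{vol}\mathcal D(e^{-t})^{1/p}$ is concave wherever the region is nonempty, in particular for $t\ge1$. For $q\ge2$ let $\lambda_1=pR'(q)/R(q)$, using the right derivative. Concavity gives $0\le\lambda_1\le2p/q$ and
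$$\operatorname{vol}\mathcal D(e^{-t})\le\operatorname{vol}\mathcal D(\kappa)\,\big(1+\lambda_1(t-q)/p\big)_+^p\qquad(t\ge0).\tag{11}$$

In the rest of this section we assume
$$q_0\le q\le c_0p,\tag{12}$$
where $c_0=1/(40\lambda_0)$ and $q_0$ is a large absolute constant. Put
$$v(q)=\frac p2\log\frac{4\pi e\,(q-\frac12\log q)}p.$$
Changing $q-\frac12\log q$ by a bounded amount changes $v(q)$ by $O(p/q)$.

**Proposition 5.** *Under (12), $\ \log\operatorname{vol}\mathcal D(\kappa)\ge v(q)-C(q+p/q)$.*

**Proof:** Let $\lambda=\max\{\lambda_1,p/(20q)\}$. For $\phi=\Lambda^*$ the quantity $N$ of Proposition 3(b) is $\sigma_x$. Hence $\sigma_x\le11\sqrt q$ on a set that carries at least half of $\int e^{-\lambda\Lambda^*}$. On this set $d\ge e^{-\Lambda^*}/(C_2\sqrt q)$ by (10), with an absolute constant $C_2$. Proposition 2 at the point $0$ gives
$$\int d(x)^\lambda dx\ge\tfrac12(C_2\sqrt q)^{-\lambda}(2\pi/\lambda)^{p/2}e^{-Cq}.\tag{13}$$
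The left side equals $\lambda\int_0^\infty e^{-\lambda t}\operatorname{vol}\mathcal D(e^{-t})\,dt$. We bound it by (11), using
$$\int_{-p}^\infty(1+u/p)^pe^{-u}du=e^pp^{-p}p!\le e\sqrt p.$$

If $\lambda=\lambda_1$, the left side of (13) is at most $e\sqrt p\,e^{-\lambda q}\operatorname{vol}\mathcal D(\kappa)$. Put $q_-=q-\log(C_2\sqrt q)>0$. Then
$$\log\operatorname{vol}\mathcal D(\kappa)\ge\lambda q_-+\frac p2\log\frac{2\pi}\lambda-Cq-\log(2e\sqrt p).$$
The minimum of the first two terms over all $\lambda>0$ is $\frac p2\log(4\pi eq_-/p)=v(q)+O(p/q)$.

If $\lambda=p/(20q)>\lambda_1$, the bracket in (11) is at most $1+\lambda t/p$. So the left side of (13) is at most $e\sqrt p\,\operatorname{vol}\mathcal D(\kappa)$, and
$$\log\operatorname{vol}\mathcal D(\kappa)\ge\frac p2\log\frac{40\pi q}p-\frac p{20}-Cq-\log(2e\sqrt p).$$
Here the first two terms together exceed $v(q)$.

In both cases the last logarithm is absorbed in the error term, since $q+p/q\ge2\sqrt p$. $\Box$

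The matching upper bound comes with a penalty for a shallow barycenter.

**Proposition 6.** *Under (12), every convex body $\mathcal K\subset\mathcal D(\kappa)$ with barycenter $b$ satisfies*
$$\log\operatorname{vol}\mathcal K\le v(q)+C\Big(q+\frac pq\Big)-\frac p{4q}\Lambda^*(b).$$

**Proof:** Put $q_+=q-\log(\sqrt q/5)$ and $\lambda=p/(2q_+)$. For $q_0$ large, $0.5p\le\lambda q\le0.6p$. The function $\phi(\xi)=\Lambda(\xi)-b^\top\xi$ is regular, and $e^{-\lambda\phi}$ is integrable because $b\in S$. Let $\nu$ be the probability with density proportional to $e^{-\lambda\phi}$. We first show that
$$\nu\{\sigma(\xi)\ge\sqrt q/5\}\ge1/2.\tag{14}$$

Consider $A=\{\xi:\sigma(\xi)\le\sqrt q,\ \xi^\top\nabla\phi(\xi)\le q\}$ and $\delta=10/p$. By (12) we may assume $p\ge100$ and $\delta\sqrt q\le\rho$. On $A$, (3) gives $\phi((1+\delta)\xi)\le\phi(\xi)+\delta q+\delta^2q$. Therefore
$$1\ge\nu\big((1+\delta)A\big)\ge(1+\delta)^pe^{-6(1+\delta)}\nu(A)\ge4\nu(A).$$
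By Proposition 3(b), $EN^2\le6q$, so $\nu\{N>5\sqrt q\}\le1/4$. Outside these two sets either $\sigma(\xi)>\sqrt q$, or $q<\xi^\top\nabla\phi(\xi)\le\sigma(\xi)N\le5\sqrt q\,\sigma(\xi)$. This proves (14).

Let $h$ be the support function of $\mathcal K-b$. By (9), $h(\xi)\le q+\phi(\xi)-\log\sigma(\xi)$. Thus $h\le q_++\phi$ on the set in (14). Now apply Proposition 2 at the point $\xi_b$, where $\phi=-\Lambda^*(b)$, and then Proposition 3(a) with $\lambda/2$:
$$\int e^{-\lambda h}\ge\tfrac12e^{-p/2}\int e^{-\lambda\phi}\ge\tfrac12e^{-p/2}(2\pi/\lambda)^{p/2}\exp\big(\tfrac12\lambda\Lambda^*(b)-Cq\big).$$
On the other hand, apply (F3) to the function that is $0$ on $\mathcal K$ and $\infty$ elsewhere. It gives $\operatorname{vol}\mathcal K\int e^{-\lambda h}\le(2\pi/\lambda)^p$. Hence
$$\log\operatorname{vol}\mathcal K\le\frac p2\log\frac{4\pi eq_+}p+Cq-\frac\lambda2\Lambda^*(b),$$
and the claim follows. $\Box$

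Let $\omega_p$ be the volume of the unit ball and $z_\kappa$ the upper $\kappa$-quantile of the standard normal distribution.

**Proposition 7.** *Let $P$ be log-concave with covariance $\Sigma$. Under (12), with an absolute implied constant,*
$$\left(\frac{\operatorname{vol}\mathcal D(\kappa)}{\omega_p\sqrt{\det\Sigma}}\right)^{1/p}=z_\kappa\left(1+O\Big(\frac1q+\frac qp\Big)\right).$$

**Proof:** Take $P$ isotropic. Propositions 5 and 6 give $\log\operatorname{vol}\mathcal D(\kappa)=v(q)+O(q+p/q)$. The same holds for the standard normal distribution, whose region is the ball of radius $z_\kappa$. Subtract and divide by $p$. $\Box$

## 4 The depth of the barycenter

### 4.1 A lower bound

We prove (1) in a form that tolerates a perturbation of the region. This is needed for data in Section 5.

**Proposition 8.** *Let $P$ be log-concave and $0<\kappa\le1$. Let $\mathcal K$ be a nonempty compact convex set with $\mathcal D(2\kappa)\subset\mathcal K\subset\mathcal D(\kappa/2)$. Then its barycenter $b$ satisfies*
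$$d(b)\ge c\,\exp(-Cq^2/p).$$
*In particular, (1) holds for every nonempty Tukey region.*

**Proof:** The trivial bound $d(b)\ge\kappa/2$ suffices if $q<q_0+1$ or $q>c_0p-1$. Otherwise take $P$ isotropic, and apply Proposition 5 at level $2\kappa$ and Proposition 6 at level $\kappa/2$:
$$v(q)-C\Big(q+\frac pq\Big)\le\log\operatorname{vol}\mathcal K\le v(q)+C\Big(q+\frac pq\Big)-\frac p{4q}\Lambda^*(b).$$
Thus $\Lambda^*(b)\le C(1+q^2/p)$. By (10), $-\log d(b)\le2\Lambda^*(b)+C$. $\Box$

### 4.2 Distributions that attain the bound

**Proposition 9.** *Let $q\ge2$.*

*(a) If $P$ is the product of $p$ standard exponential distributions, then*
$$d(b(\kappa))\le C\exp\big(-c\min\{q,q^2/p\}\big).$$

*(b) For each $p$ there is a convex body in $\mathbb R^p$ whose uniform distribution satisfies $d(b(\kappa))\le C\exp(-cq^2/p)$ whenever $q\le cp$.*

**Proof:** Both parts rest on the following criterion. Let $\mathcal H$ be a closed halfspace, $\varepsilon>0$, and $\Phi$ a smooth injective map. Suppose that on $\mathcal D(\kappa)\cap\mathcal H$

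- the logarithm of the Jacobian of $\Phi$ is at least $0.4\,\varepsilon p$;
- $\Phi$ increases $\Lambda^*$ by at most $0.15\,\varepsilon q$;
- $\Phi$ increases $\log(1+\sigma_x)$ by at most $C\varepsilon\sqrt p$.

Then $b(\kappa)\notin\mathcal H$, provided $\varepsilon p$, $\varepsilon q$ and $q/\sqrt p$ exceed a suitable absolute constant.

Indeed, by (10) the image of $\mathcal D(\kappa)\cap\mathcal H$ lies in $\mathcal D(e^{-q-D})$, where $D=0.15\,\varepsilon q+C\varepsilon\sqrt p+C$. By (11),
$$\frac{\operatorname{vol}(\mathcal D(\kappa)\cap\mathcal H)}{\operatorname{vol}\mathcal D(\kappa)}\le\exp\Big(\frac{2pD}q-0.4\,\varepsilon p\Big)\le\exp\Big(-\varepsilon p\Big(0.1-\frac{C\sqrt p}q-\frac C{\varepsilon q}\Big)\Big)<\frac1e.$$
Now apply (F1) to the uniform distribution on $\mathcal D(\kappa)$.

In both parts we may assume that $\min\{q,q^2/p\}$ is large, as the claims are otherwise trivial.

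(a) Here $\Lambda^*(x)=\sum(x_i-1-\log x_i)$ and $\sigma_x^2=\sum(x_i-1)^2$. By symmetry $b(\kappa)=(\beta,\dots,\beta)$. Take
$$\mathcal H=\Big\{\sum(x_i-1)\le\frac q{20}\Big\},\qquad\varepsilon=\frac1{20}\min\Big\{\frac qp,1\Big\},\qquad\Phi(x)=(1+\varepsilon)x.$$
The Jacobian is $(1+\varepsilon)^p$. On $\mathcal H$ the increase of $\Lambda^*$ is at most $\varepsilon q/20+p\varepsilon^2/2\le0.15\,\varepsilon q$. Further, $\sigma_{\Phi(x)}\le(1+\varepsilon)\sigma_x+\varepsilon\sqrt p$. If $p$ exceeds an absolute constant, the criterion yields $\beta>1+q/(20p)$.

For the remaining $p$ and large $q$, the region lies in the positive orthant and, by (10), contains $(q/2,1,\dots,1)$. So (F2) gives the same inequality. In either case (9) shows that
$$-\log d(b(\kappa))\ge p(\beta-1-\log\beta)\ge c\min\{q,q^2/p\}.$$

(b) Let $(T,U)$ be uniform on the parabolic segment $\{(t,u):u^2\le t\le1\}$, and let $X$ be its isotropic version. From $ET^j=3/(2j+3)$ and $E(U^2\mid T)=T/3$ one computes
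$$E\big[(T-ET)|X|^2\big]=\frac{E(T-ET)^3}{\operatorname{Var}T}+\frac{\operatorname{Cov}(T,U^2)}{\operatorname{Var}U}=-\frac4{45}+\frac4{35}\ne0.$$
So there is $\eta\in\mathbb R^2$ with $E[\eta^\top X\,|X|^2]=2$. Let $B$ be the support of $X$, $L$ its log-Laplace transform, and $\ell=L^*$. On the interior of $B$ define
$$V_0(x)=\int_0^1\nabla^2L\big(t\nabla\ell(x)\big)\,\eta\;dt.$$
Then $\nabla\ell(x)^\top V_0(x)=\eta^\top x$ and $\operatorname{div}V_0(0)=\frac12E[\eta^\top X\,|X|^2]=1$.

Let $V=\chi V_0$, where $\chi$ is smooth, takes values in $[0,1]$, has compact support inside $B$, and equals $1$ on $\{\ell\le20\max_B|\eta^\top x|\}$. Then $\nabla\ell^\top V\le\eta^\top x+\ell/20$. For small $\varepsilon$, the map $\varphi(x)=x+\varepsilon V(x)$ is a diffeomorphism of the interior of $B$, and
$$\ell(\varphi(x))\le\ell(x)+\varepsilon\Big(\eta^\top x+\frac{\ell(x)}{20}\Big)+C\varepsilon^2,\qquad\log\det\nabla\varphi(x)\ge\varepsilon\big(0.9-C\ell(x)\big).$$
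The second inequality holds near $0$ by continuity, and elsewhere because $\ell$ is bounded away from zero. Also, $\varphi$ changes the vector $(\nabla^2\ell)^{-1/2}\nabla\ell$ by at most $C\varepsilon$.

Our body is $B^m$ with $m=\lfloor p/2\rfloor$, multiplied by an interval if $p$ is odd. Both $\Lambda^*$ and $\sigma_x^2$ are sums over the factors. Let $\Phi$ act by $\varphi$ on each planar block $x^{(i)}$. Take $\mathcal H=\{\sum\eta^\top x^{(i)}\le q/20\}$ and $\varepsilon=c_1q/p$, with $c_1$ a small absolute constant.

On $\mathcal D(\kappa)$ we have $\sum\ell(x^{(i)})\le q$ by (9). So on $\mathcal D(\kappa)\cap\mathcal H$ the logarithm of the Jacobian is at least $\varepsilon(0.9m-Cq)\ge0.4\,\varepsilon p$, if $q\le cp$. There $\Lambda^*$ increases by at most $\varepsilon q/10+Cp\varepsilon^2\le0.15\,\varepsilon q$, and $\sigma_x$ by at most $C\varepsilon\sqrt p$. The criterion gives $b(\kappa)\notin\mathcal H$. By Hoeffding's inequality, $d(b(\kappa))\le1-P(\mathcal H)\le\exp(-cq^2/p)$. $\Box$

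Propositions 8 and 9(a), together with the trivial bound, determine the worst case. For all $p\ge2$ and $q\ge2$, up to absolute constant factors,
$$\sup_{P\text{ log-concave on }\mathbb R^p}\ \log\frac1{d(b(\kappa))}\ \asymp\ 1+\min\Big\{q,\frac{q^2}p\Big\}.$$

## 5 Barycenters in the search for the Tukey median

For $n$ data points, let $d_n$, $\mathcal D_n$ and $b_n$ refer to their empirical distribution. Without an assumption on the data, the barycenter step may be useless at a linear number of levels.

**Proposition 10.** *For all $p\ge2$ and $m\ge1$ there are $n=(p+1)m$ points in general position in $\mathbb R^p$ such that $d_n(b_n(k/n))=k/n$ for $k=1,\dots,m$.*

**Proof:** Call the first coordinate the height, and let $h_k=(p+2)^{-k}$. Choose $0<\varepsilon_1<\dots<\varepsilon_m<h_{m+1}$. Let $S_k$ be a simplex with apex on the first axis at height $h_k$, and with a horizontal base centered on that axis at height $\varepsilon_k$. Take each base so small that $S_{k+1}$ lies in the interior of $S_k$. The data are the vertices, moved slightly into general position without changing the heights of the apices.

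A point of $S_k$ lies in $k$ simplices with disjoint vertex sets, so $S_k\subset\mathcal D_n(k/n)$. By (F2), $b_n(k/n)$ has height at least $h_k/(p+1)>h_{k+1}$. At most $k$ data points are that high. $\Box$

For log-concave samples the population bound persists.

**Proposition 11.** *Let the data be $n\ge2$ independent draws from a log-concave distribution. With probability at least $1-n^{-p}$, every nonempty region $\mathcal D_n(\kappa)$ with $\kappa\ge Cp\log(n)/n$ satisfies*
$$d_n(b_n(\kappa))\ge c\,\exp(-Cq^2/p).$$
*If $n\le e^{\sqrt p}$, all these barycenters thus have depth at least an absolute constant.*

**Proof:** Halfspaces have VC dimension $p+1$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-n^{-p}$ the square roots of the empirical and the true mass of every halfspace differ by at most $C_3\sqrt{p\log(n)/n}$, where $C_3$ is absolute.

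For $\kappa\ge100C_3^2\,p\log(n)/n$ this gives $|\sqrt{d_n}-\sqrt d|\le\sqrt\kappa/10$ everywhere. Hence $\mathcal D(2\kappa)\subset\mathcal D_n(\kappa)\subset\mathcal D(\kappa/2)$, and $d_n\ge d/2$ on $\mathcal D_n(\kappa)$. Apply Proposition 8. The last claim follows from $q\le\log n$. $\Box$

Finally, we isolate the barycenter step of LMM from their bisection and repeat it.

**Algorithm 1 (Barycenter ascent).**

- **Input:** A level $\kappa_0$ with $\mathcal D(\kappa_0)\ne\emptyset$, and a number of rounds $J$.
- **Step 1.** For $j=0,\dots,J-1$, compute $b(\kappa_j)$ and set $\kappa_{j+1}=d(b(\kappa_j))$.
- **Output:** The point $b(\kappa_{J-1})$ and its depth $\kappa_J$.

**Proposition 12.** *There are absolute constants $c',c''>0$ such that, for every log-concave $P$ and every input $\kappa_0\ge e^{-c'p}$, Algorithm 1 reaches depth $c''$ within $\lceil\log_2\log_2p\rceil+1$ rounds. The same holds for a sample on the event of Proposition 11, if also $\kappa_0\ge Cp\log(n)/n$.*

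**Proof:** Put $t_j=\log(1/\kappa_j)$. The $t_j$ do not increase, and $t_{j+1}\le C_4(1+t_j^2/p)$ with an absolute $C_4\ge1$. Let $c'=1/(4C_4)$ and $y_j=2C_4t_j/p$. Then $y_0\le1/2$, and $y_{j+1}\le y_j^2$ as long as $t_j\ge\sqrt p$.

Let $j=\lceil\log_2\log_2p\rceil$. If still $t_j\ge\sqrt p$, then $y_j\le1/p$, that is $t_j\le1/2$, a contradiction. So $t_j<\sqrt p$ and $t_{j+1}\le2C_4$. $\Box$

## 6 Concluding remarks

For log-concave distributions and $\sqrt p\le q\le cp$, passing to the barycenter at least squares the ratio $q/p$, up to a constant factor, and in the worst case does no better. For $q\le\sqrt p$ it gives constant depth at once. The reason is that a Tukey region and its polar body both have nearly Gaussian volume, so the Santaló inequality leaves little room for the barycenter to move.

We have not computed the constants, and (1) improves on the trivial bound only when $p$ is large. It therefore does not explain the timings of LMM in dimensions three to five. Two questions remain open. The first is whether $d(b(\kappa))\ge1/e-o(1)$ for $1\ll q\ll\sqrt p$. The second concerns the outermost sample regions, with $\kappa$ below $p\log(n)/n$, which Proposition 11 does not cover.

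## Appendix: The inequality for quadratic forms

The following proof of (F4) is not ours. It is the moment-measure argument of Chen and Klartag (2026) and Letwin (2026).

It suffices to show that $\operatorname{Var}(\sum\pm X_i^2)\le8\|\Sigma\|^2$ for a centered log-concave $X$ with covariance $\Sigma$ and any signs. Indeed, (F4) follows by applying this to $|A|^{1/2}X$ in an eigenbasis of $A$. By convolving with a narrow normal density, restricting to a large ball and recentering, we may assume that $X$ has density $e^{-V}$ on a ball, with $V$ convex and smooth up to the boundary.

By Klartag (2014, Section 1), there is a smooth convex $\psi$ on $\mathbb R^p$, with bounded positive definite Hessian $H$, such that $\nabla\psi$ maps the probability $\nu=e^{-\psi}dy$ to the law of $X$. It satisfies
$$\log\det H=V(\nabla\psi)-\psi.$$
Put $\Gamma(u,w)=\nabla u^\top H^{-1}\nabla w$ and $\mathcal Lu=\operatorname{tr}(H^{-1}\nabla^2u)-\nabla V(\nabla\psi)^\top\nabla u$. Then $\int w\,\mathcal Lu\,d\nu=-\int\Gamma(u,w)\,d\nu$ for compactly supported Lipschitz $w$. Differentiating the equation twice gives
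$$\mathcal LH=Q+H\,\nabla^2V(\nabla\psi)\,H-H,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$

Let $D=\sum_{i,j}\Gamma(\psi_{ij},\psi_{ij})$. In an orthonormal basis in which $H=\operatorname{diag}(h_i)$ at a given point,
$$\operatorname{tr}(HQ)=\sum\frac{\psi_{ijl}^2}{h_ih_jh_l}\,h_i^2\ \ge\ \sum\frac{\psi_{ijl}^2}{h_ih_jh_l}\,h_ih_j=D,$$
by the symmetry of $\psi_{ijl}$. Hence $\frac12\mathcal L\|H\|^2\ge2D-\|H\|^2$.

To integrate this, let $\chi=(1-(\psi-\min\psi)/R)_+$. Since $\mathcal L\psi$ is bounded, $\int\Gamma(\chi,\chi)\,d\nu=R^{-1}\int\chi\,\mathcal L\psi\,d\nu\to0$ as $R\to\infty$. Moreover,
$$\int\chi^2(2D-\|H\|^2)\,d\nu\le2\sup\|H\|\Big(\int\chi^2D\,d\nu\Big)^{1/2}\Big(\int\Gamma(\chi,\chi)\,d\nu\Big)^{1/2}.$$
It follows that $2\int D\,d\nu\le\int\|H\|^2d\nu$.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}_\nu u\le\int\Gamma(u,u)\,d\nu$. Apply it to the entries of $H$. As $\int H\,d\nu=\Sigma$, it gives $\int\|H\|^2d\nu-\|\Sigma\|^2\le\int D\,d\nu$. Therefore $\int\|H\|^2d\nu\le2\|\Sigma\|^2$.

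For centered $u$, let $\|u\|_{-1}$ be the supremum of $E[u(X)g(X)]$ over smooth $g$ with $E|\nabla g(X)|^2\le1$. Integration by parts gives $E[X_ig(X)]=\int(H\nabla g(\nabla\psi))_i\,d\nu$. Thus $\sum_i\|x_i\|_{-1}^2\le2\|\Sigma\|^2$.

Barthe and Klartag (2020) prove, for log-concave $X$, that $\operatorname{Var}f(X)\le\sum_i\|\partial_if\|_{-1}^2$ whenever $f$ is smooth, $f$ and $\nabla f$ are square integrable, and $E\nabla f(X)=0$. Taking $f=\sum\pm x_i^2$ completes the proof. $\Box$
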